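# Incomplete Pre-Hilbert Spaces in Which Weakening Always Preserves Duality

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

A variational problem is commonly posed in a space $H$ of regular functions which is not complete for the energy norm, and is then solved in the completion $E$ of $H$. When the problem has a dual, this can be done in two ways. J. J. Moreau [1] compared them in the following model. Let $f$ and $g$ be mutually polar convex functions on a real pre-Hilbert space $H$, let $z\in H$, and consider the minimization over $H$ of

$$f(x)+\tfrac12\|z-x\|^2\qquad\text{and of}\qquad g(y)+\tfrac12\|z-y\|^2 .$$

If one of these problems has a solution in $H$, so has the other, and the two solutions add up to $z$. In any case their minimizing sequences converge in $E$ to two *weak solutions* $\hat x$ and $\hat y$, but the relation $\hat x+\hat y=z$ may be lost. Moreau found necessary and sufficient conditions on the pair $(f,g)$ for it to hold for all $z$.

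We ask the corresponding question about the space. Call $H$ a *space of uniqueness* if $\hat x+\hat y=z$ for every pair $(f,g)$ and every $z$, so that Moreau's conditions never have to be checked. Hilbert spaces have this property. *Does it force completeness?* One might expect so. By the theorem of Amemiya and Araki [1], $H$ is complete as soon as $H=F+G$ for all pairs of subspaces each of which is the orthogonal of the other.

The answer is negative, even for spaces of the simplest descriptive type. We prove the following.

1. A space of uniqueness which is a countable union of *weakly* closed subsets of its completion is complete. Moreover every space of uniqueness is barrelled; this excludes all incomplete spaces carrying a finer Banach or Fréchet topology (§3).

2. Nevertheless, every infinite-dimensional Hilbert space is the completion of an incomplete space of uniqueness which is a countable union of *norm*-closed sets. This space may be chosen to contain any prescribed dense subspace that is not barrelled (§§4 and 5). This is our main result. The construction rests on the solution of the distortion problem by Odell and Schlumprecht [1].

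3. Every dense hyperplane of a Hilbert space is a space of uniqueness. In codimension two there is a space in which duality is preserved for all pairs of subspaces, but lost for a pair of convex functions (§6).

The closest earlier work concerns the case where $f$ and $g$ are the indicators of two subspaces $F$ and $G$. Duality is then preserved exactly when $F+G$ is dense, that is, when $F$ is *quasi-splitting* in the sense of Buhagiar and Chetcuti [1]. This is known to hold for all such pairs in a dense hyperplane, and to fail for some pair in the space of finitely supported sequences; see Buhagiar, Chetcuti, Weber [1], where the influence of the codimension is studied. It also holds in the *strongly dense* spaces of Chetcuti and Dvurečenskij [1], those which meet every closed infinite-dimensional subspace of $E$ in a dense subset of it. The incomplete examples known to us in this literature rest on the axiom of choice. Our construction yields a strongly dense proper subspace of $\ell^2$ of class $F_\sigma$, so it appears to be new already in the linear case. The example in 3 shows that the convex question does not reduce to the linear one.

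We do not obtain a description of all spaces of uniqueness.

## §2. Preliminaries.

### 2. a. The two extensions of a polar pair.

All spaces are real. Topological terms refer to the norm unless otherwise stated, and the weak topology of $E$ is $\sigma(E,E)$. The sign $\perp$ denotes orthogonals taken in $E$.

Let $f,g:H\to\,]-\infty,+\infty]$ be mutually polar for the scalar product $(\cdot|\cdot)$ of $H$. Extend $f$ to $E$ by the value $+\infty$. Denote by $\hat f$ the lower semi-continuous hull of this extension for the norm, and by $\check f$ its hull for $\sigma(E,H)$. Define $\hat g$ and $\check g$ likewise. We take the following facts from Moreau [1], §4. One has

$$\check f(x)=\sup\{(x|y)-g(y):y\in H\}\qquad(x\in E).\tag{2.1}$$

Furthermore $\check f\le\hat f$, and both functions agree with $f$ on $H$. The functions $\hat f$ and $\check g$ are mutually polar on $E$. The same holds with $f$ and $g$ exchanged. The weak solutions are $\hat x=\operatorname{prox}(\hat f;z)$ and $\hat y=\operatorname{prox}(\hat g;z)$, where $\operatorname{prox}(\varphi;z)$ is the point of $E$ minimizing $\varphi+\frac12\|z-\cdot\|^2$.

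Recall also (Moreau [2]) that proximation mappings are non-expanding. If $\varphi,\psi$ are mutually polar on $E$, the points $x=\operatorname{prox}(\varphi;z)$ and $y=\operatorname{prox}(\psi;z)$ satisfy

$$x+y=z,\qquad\varphi(x)+\psi(y)=(x|y).\tag{2.2}$$

### 2. b. The case of uniqueness.

By Moreau [1], paragraph 5.a, the following assertions are equivalent:

(i) $\hat f=\check f$;

(ii) $\hat g=\check g$;

(iii) $\hat x+\hat y=z$ for every $z\in H$.

The pair is then said to be *in the case of uniqueness*. By the definition of the two hulls, (i) may be restated in either of the following forms:

(iv) every level set $\{\hat f\le t\}$ is $\sigma(E,H)$-closed;

(v) $H\times\mathbb R$ meets the epigraph of $\check f$ in a dense subset of this epigraph.

**Example.** Call *orthogonal pair* a pair $(F,G)$ of subspaces of $H$ with $G=H\cap F^\perp$ and $F=H\cap G^\perp$. Their indicators are mutually polar, and $\hat x,\hat y$ are the projections of $z$ onto the closures of $F$ and $G$ in $E$. The pair is in the case of uniqueness if and only if $F+G$ is dense.

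### 2. c. Spaces which are not barrelled.

A dense subspace $V$ of a Hilbert space $E$ is not barrelled when the uniform boundedness principle fails for it. This means that there is a sequence $(w_n)$ in $E$ with

$$\|w_n\|\to\infty,\qquad\sup_n|(x|w_n)|<\infty\quad\text{for every }x\in V.$$

The linear span of an infinite orthonormal basis is an example. So is every incomplete $V$ which carries a finer Fréchet topology, since a continuous linear bijection of a Fréchet space onto a barrelled space is an isomorphism (Schaefer [1], IV.8).

Put
$$\Lambda=\{s\in\ell^2:\sup_n2^n|s_n|<\infty\}.$$
This is the span of a compact convex symmetric set. Its codimension in $\ell^2$ is the power $\mathfrak c$ of the continuum, because the sequences $(\theta^n)$, $\frac12<\theta<1$, are linearly independent modulo $\Lambda$.

**Lemma.** *If the dense subspace $V$ of $E$ is not barrelled, there is a continuous linear surjection $T:E\to\ell^2$ with $T(V)\subset\Lambda$. In particular $V$ has codimension at least $\mathfrak c$.*

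**Proof:** The unit vectors $u_n=w_n/\|w_n\|$ satisfy $(x|u_n)\to0$ on $V$, hence tend weakly to zero. Passing to a subsequence, suppose that $\|w_n\|\ge2^n$ and $\sum_{n\ne l}(u_n|u_l)^2\le\frac14$. Then
$$\tfrac12\sum s_n^2\le\Big\|\sum s_nu_n\Big\|^2\le\tfrac32\sum s_n^2 .$$
Thus $s\mapsto\sum s_nu_n$ is an isomorphic imbedding of $\ell^2$ in $E$. Its adjoint $Tx=((x|u_n))_n$ is surjective and maps $V$ into $\Lambda$. □

## §3. Spaces in Which Duality Is Lost.

### 3. a. Construction of a deficient pair.

As in Amemiya, Araki [1], we build two orthogonal families by alternate steps. Here each step is supplied by weak compactness.

**Proposition.** *Let $W$ be a vector subspace of $E$ which contains $H$ and is a countable union of weakly closed sets. For every $h\in E\setminus W$ there is an orthogonal pair $(F,G)$ in $H$ with $h\perp F+G$.*

**Proof:** Suppose $\|h\|=1$. Intersecting with balls, write $W$ as the union of a sequence of weakly compact sets $N_p$. We first establish:

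(3.1) *Given $p$ and a finite set $Y\subset H\cap h^\perp$, there is a finite set $X\subset H$, orthogonal to $h$ and to $Y$, such that no $x\in N_p$ satisfies both $(x|h)=1$ and $x\perp X$.*

The closed subspace $(Y\cup\{h\})^\perp$ has finite codimension, so its intersection $Z$ with the dense subspace $H$ is dense in it. A point $x\in E$ with $x\perp Z$ and $(x|h)=1$ therefore lies in $h+\operatorname{span}Y$, hence outside $W$. Thus the weakly compact sets
$$\{x\in N_p:(x|h)=1,\ (x|u)=0\},\qquad u\in Z,$$
have empty intersection. So do finitely many of them, which proves (3.1).

Apply (3.1) twice for each $p$. This gives finite subsets $X_1,Y_1,X_2,Y_2,\dots$ of $H$, each orthogonal to $h$ and to all the preceding ones, such that $X_p$ and $Y_p$ both have the stated property relative to $N_p$. Put $X=\bigcup X_p$ and $Y=\bigcup Y_p$. An element of $H$ which is orthogonal to $X$, or to $Y$, is orthogonal to $h$. Otherwise a multiple $x$ of it would satisfy $(x|h)=1$ and would lie in some $N_p$.

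Take $F=H\cap Y^\perp$ and $G=H\cap F^\perp$. Since $Y\subset G$, we have $H\cap G^\perp=F$. Since $X\subset F$, we have $G\perp X$. Hence $F$ and $G$ are both orthogonal to $h$. □

### 3. b. Consequences.

**Corollary.** *Suppose either that $H$ is incomplete and is a countable union of weakly closed subsets of $E$, or that $H$ is not barrelled. Then $H$ is not a space of uniqueness. More precisely, for every $z\in H$ and every $\varepsilon>0$ there is an orthogonal pair whose weak solutions satisfy $\|\hat x\|\le\varepsilon$ and $\|\hat y\|\le\varepsilon$.*

**Proof:** Take $W=H$ in the first case and $W=T^{-1}(\Lambda)$ in the second. As $W\ne E$, there is $h\notin W$ with $\|z-h\|\le\varepsilon$. For the pair given by the Proposition, $\hat x$ and $\hat y$ are also projections of $z-h$. □

**Example.** The functional example of Moreau [1] takes place in the space of gradient fields continuous on $\overline\Omega$, with the $L^2$ scalar product. The particular pair studied there is in the case of uniqueness. But this incomplete space is a Banach space for the uniform norm, so it carries other pairs which are not.

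## §4. A Sufficient Condition.

### 4. a. Diffuse sets.

Let us call a subset of a Hilbert space *diffuse* if it contains a sequence $(x_n)$ such that
$$\|x_n\|\to\infty\qquad\text{and}\qquad x_n/\|x_n\|\to0\ \text{ weakly}.$$
Every translate of a diffuse set is diffuse. Every infinite-dimensional affine manifold is diffuse, and so is the positive cone of $\ell^2$.

**Lemma.** *Let $H_0$ be a dense subspace of a separable infinite-dimensional Hilbert space $E_0$. A closed convex set $C\subset E_0$ which is not diffuse is $\sigma(E_0,H_0)$-closed.*

**Proof:** Choose an orthonormal basis of $E_0$ contained in $H_0$, and let $\pi_m$ be the projection onto the span of its first $m$ vectors. If for every $m$ there were $x_m\in C$ with $\|x_m\|>m(1+\|\pi_mx_m\|)$, the set $C$ would be diffuse. So, for some $m$,
$$\|x\|\le m(1+\|\pi_mx\|)\qquad\text{for all }x\in C.$$
A net in $C$ which converges for $\sigma(E_0,H_0)$ is therefore eventually bounded. Since $H_0$ is dense, it converges weakly, and its limit belongs to $C$. □

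### 4. b. Subspaces meeting all diffuse convex sets.

**Proposition.** *Let $E=E_0\oplus E_1$ be an orthogonal decomposition of a Hilbert space, with $E_0$ separable and infinite-dimensional. Let $H_0$ be a subspace of $E_0$ such that*

(4.1) *$H_0\cap C$ is dense in $C$ for every diffuse closed convex set $C\subset E_0$.*

*Then every subspace $H$ with $H_0+E_1\subset H\subset E$ is dense in $E$ and is a space of uniqueness.*

**Proof:** Density follows from (4.1) with $C=E_0$. Let $(f,g)$ be a polar pair on $H$, let $t\in\mathbb R$, and put
$$C=\{\check f\le t\},\qquad D=\{\hat f\le t\}.$$
These sets are closed and convex, $C$ is $\sigma(E,H)$-closed, and $C\cap H\subset D\subset C$. Let $a$ belong to the $\sigma(E,H)$-closure of $D$, so that $a\in C$. By 2.b (iv) it is enough to show that, for each $\rho>0$, the distance from $a$ to $D$ is at most $2\rho$.

Let $P_0,P_1$ be the projections onto $E_0,E_1$. Let $\tau$ be the product of $\sigma(E_0,H_0)$ and of the norm topology of $E_1$. The $\tau$-continuous linear forms are given by the elements of $H_0+E_1\subset H$. By the separation theorem, $a$ lies in the $\tau$-closure of $D$. The cylinder
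$$U=\{x:\|P_1(x-a)\|\le\rho\}$$
is a $\tau$-neighborhood of $a$, so $a$ also lies in the $\tau$-closure of $D\cap U$.

Put $C'=P_0(C\cap U)$ and $D'=P_0(D\cap U)$. These convex sets are closed, because a sequence in $U$ whose image under $P_0$ converges is bounded and has a weak cluster point. The point $P_0a$ belongs to $C'$ and to the $\sigma(E_0,H_0)$-closure of $D'$.

If $C'$ is not diffuse, neither is its subset $D'$. By the Lemma, $P_0a=P_0x$ for some $x\in D\cap U$, and $\|x-a\|\le\rho$.

If $C'$ is diffuse, (4.1) gives $x\in C\cap U$ with $P_0x\in H_0$ and $\|P_0(x-a)\|\le\rho$. Then $x\in C\cap H\subset D$, and $\|x-a\|\le2\rho$. □

## §5. Incomplete Spaces of Uniqueness of Class $F_\sigma$.

### 5. a. The sets of Odell and Schlumprecht.

To obtain (4.1) we must select points in all diffuse closed convex sets of $\ell^2$, while preventing their linear combinations from filling the space. Nearly orthogonal vectors will be attached to different points, so that these points cannot cancel one another.

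We use the following theorem of Odell, Schlumprecht [1] (see their introduction and Theorem 3.4, whose proof they credit to B. Maurey; see also Maurey [1]).

*There are positive numbers $\eta_j$ decreasing to $0$ and subsets $B_j$ of the unit sphere of $\ell^2$ with these properties: each $B_j$ is invariant under changes of sign of the coordinates; each $B_j$ is at distance zero from the unit sphere of every closed infinite-dimensional subspace; and $|(u|v)|\le\eta_{\min(j,l)}$ whenever $u\in B_j$, $v\in B_l$, $j\ne l$.*

Let $A_j$ be the set of finitely supported unit vectors at distance less than $\eta_j$ from $B_j$, and put $\delta_j=3\eta_j$. Then

$$|(u|v)|\le\delta_{\min(j,l)}\qquad(u\in A_j,\ v\in A_l,\ j\ne l).\tag{5.1}$$

We say that a vector is *supported after* $m$ if its first $m$ coordinates vanish.

**Lemma.** *Let $C\subset\ell^2$ be a diffuse convex set containing $0$. For all integers $j,m\ge1$ and every $\eta>0$ there are $v\in A_j$, supported after $m$, and $w\in C$, such that $\|v-w\|\le\eta$.*

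**Proof:** Take $x_n\in C$ with $\|x_n\|\to\infty$ and $u_n=x_n/\|x_n\|\to0$ weakly. After passing to a subsequence we may suppose that $\|x_n\|\ge2^n$ and $\|u_n-b_n\|\le2^{-n}\eta$ for $n\ge1$. Here the $b_n$ are unit vectors with finite disjoint supports, all supported after $m$.

The set $B_j$ is at distance zero from the unit sphere of the closed span of the $b_n$. Hence $A_j$ contains a finite combination $v=\sum t_nb_n$, with $\sum t_n^2=1$. By invariance under changes of sign we may take $0\le t_n\le1$. Put
$$w=\sum t_nu_n=\sum\frac{t_n}{\|x_n\|}\,x_n .$$
The coefficients of the $x_n$ are nonnegative and their sum is at most $1$, so $w\in C$. Clearly $\|v-w\|\le\eta$. □

### 5. b. Construction in $\ell^2$.

In the next proof the index $j$ of a set $A_j$ serves to encode a rational vector. This kind of coding is due to Maurey and Rosenthal [1]; it was combined with nearly biorthogonal asymptotic sets by Gowers and Maurey [1].

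**Proposition.** *Let $K$ be a nonempty compact convex symmetric subset of $\ell^2$, and let $b\in\ell^2$ lie outside its linear span. There is a vector subspace $H_0$ of $\ell^2$, of class $F_\sigma$, which contains $K$, does not contain $b$, and satisfies (4.1).*

**Proof:**

**1. Definition of $H_0$.** For $k\ge1$ put $\varepsilon_k=2^{-k^2}$. Then $\sum\varepsilon_k<1$ and

$$\sum_{l>k}\varepsilon_l\le4^{-k}\varepsilon_k\le\frac{\varepsilon_k}{4k}.\tag{5.2}$$

By compactness there is an integer $m_k$ such that

$$|(y-b\,|\,v)|\le\varepsilon_k/k\quad\text{for all }y\in kK\text{ and all unit }v\text{ supported after }m_k.\tag{5.3}$$

Let $\Delta$ be the countable set of finitely supported vectors with rational coordinates. For each $k$, fix an injection $q\mapsto j(k,q)$ of $\Delta$ into the integers $\ge k$. Let $R_k$ be the set of those $x\in\ell^2$ which can be written

$$x=q+\varepsilon_kv+r,\qquad q\in\Delta,\quad v\in A_{j(k,q)},\quad\|r\|\le\varepsilon_k/k,\tag{5.4}$$

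with $v$ supported after $m_k$ and after every index in the support of $q$. For each integer $p\ge1$ put
$$S_p=\Big\{x\in\bigcap_{k\ge p}R_k:\ \|x\|\le p\Big\},$$
and let $\Sigma_p$ be the set of all sums

$$s=y+\sum_{i=1}^nc_ix_i,\qquad0\le n\le p,\quad y\in pK,\quad|c_i|\le p,\quad x_i\in S_p.\tag{5.5}$$

The sets $\Sigma_p$ increase with $p$ and satisfy $[-1,1]\Sigma_p\subset\Sigma_p$ and $\Sigma_p+\Sigma_p\subset\Sigma_{2p}$. Therefore
$$H_0=\bigcup_p\overline{\Sigma_p}$$
is a vector subspace of class $F_\sigma$. It contains $K$ and all the $S_p$.

**2. Let us prove (4.1).** Let $C$ be closed, convex and diffuse, let $a\in C$, and let $N\ge1$. Starting from $a_N=a$, we define $a_k$ for $k\ge N$. Given $a_k$, choose $q_k\in\Delta$ with $\|a_k-q_k\|\le\varepsilon_k/(4k)$. The Lemma, applied to $C-a$, provides $w_k\in C-a$ and $v_k\in A_{j(k,q_k)}$, with $v_k$ supported after $m_k$ and after the support of $q_k$, such that $\|v_k-w_k\|\le1/(4k)$. Put $a_{k+1}=a_k+\varepsilon_kw_k$.

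We have $\|w_k\|\le2$ and $\sum\varepsilon_k<1$. Hence the point
$$x=a+\sum_{k\ge N}\varepsilon_kw_k$$
belongs to $C$, and $\|x-a\|\le4\varepsilon_N$. For every $k\ge N$, (5.2) gives
$$\|x-q_k-\varepsilon_kv_k\|\le\|a_k-q_k\|+\varepsilon_k\|w_k-v_k\|+2\sum_{l>k}\varepsilon_l\le\frac{\varepsilon_k}{k}.$$
Thus $x\in R_k$ for all $k\ge N$, and $x\in S_p$ for large $p$. As $N$ is arbitrary, $a$ lies in the closure of $H_0\cap C$.

**3. Let us prove that $b\notin H_0$.** Suppose the contrary. Then, for some $p$ and some $n$, the point $b$ is the limit of a sequence of sums (5.5),
$$s^\nu=y^\nu+\sum_{i=1}^nc_i^\nu x_i^\nu .$$
Among all such sequences, for all values of $p$, choose one with $n$ as small as possible. We have $n\ge1$, because $pK$ is closed and does not contain $b$.

No coefficient $c_i^\nu$ tends to $0$ along a subsequence, for the corresponding term could then be omitted. No difference $x_i^\nu-x_l^\nu$ with $i\ne l$ tends to $0$ along a subsequence, for the two terms could then be replaced by $(c_i^\nu+c_l^\nu)x_i^\nu$, and $p$ by $2p$. Hence there is $\gamma>0$ such that, for all large $\nu$,

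$$|c_i^\nu|\ge\gamma,\qquad\|x_i^\nu-x_l^\nu\|\ge\gamma\quad(i\ne l).\tag{5.6}$$

Fix $k\ge p$ so large that

$$4\varepsilon_k<\gamma,\qquad np\,\delta_k+\frac{np+1}{k}\le\frac\gamma2.\tag{5.7}$$

Take any $\nu$ for which (5.6) holds, and omit it from the notation. Write $x_i=q_i+\varepsilon_kv_i+r_i$ as in (5.4). Since $\|x_i-q_i\|\le2\varepsilon_k$, the $q_i$ are distinct. So are the indices $j(k,q_i)\ge k$, and (5.1) gives $|(v_i|v_l)|\le\delta_k$ for $i\ne l$.

Now choose $i$ so that the first index in the support of $v_i$ is as large as possible. Then $v_i$ is orthogonal to all of $q_1,\dots,q_n$, and
$$(s-b\,|\,v_i)=c_i\varepsilon_k+\varepsilon_k\sum_{l\ne i}c_l(v_l|v_i)+\sum_lc_l(r_l|v_i)+(y-b\,|\,v_i).$$
By (5.3), (5.6) and (5.7),
$$\|s-b\|\ge\varepsilon_k\Big(\gamma-np\,\delta_k-\frac{np}k-\frac1k\Big)\ge\frac{\gamma\varepsilon_k}2 .$$
This bound does not depend on $\nu$, which contradicts $s^\nu\to b$. □

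**Corollary.** *There is a proper subspace $H_0$ of $\ell^2$, of class $F_\sigma$, which meets every closed infinite-dimensional affine manifold in a dense subset of it. In particular $H_0$ is strongly dense, and $H_0+M=\ell^2$ for every closed infinite-dimensional subspace $M$.*

**Proof:** Take $K=\{0\}$ and $b\ne0$; such manifolds are diffuse. □

### 5. c. The main result.

**Theorem.** *Let $E$ be an infinite-dimensional Hilbert space and let $V$ be a dense subspace which is not barrelled, for instance the span of an orthonormal basis. There is a subspace $H$ of class $F_\sigma$ in $E$, with $V\subset H\ne E$, which is a space of uniqueness. Every subspace between $H$ and $E$ is also a space of uniqueness.*

**Proof:** Let $T$ be given by the Lemma of 2.c. Put $E_1=\ker T$ and $E_0=E_1^\perp$, so that $T$ maps $E_0$ isomorphically onto $\ell^2$. The set
$$K=\{x\in E_0:|(Tx)_n|\le2^{-n}\text{ for all }n\}$$
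is compact, convex and symmetric. Its span $E_0\cap T^{-1}(\Lambda)$ contains $P_0(V)$ and omits some $b\in E_0$.

Identify $E_0$ isometrically with $\ell^2$, and let $H_0$ be given by 5.b. Then $H=H_0+E_1=P_0^{-1}(H_0)$ is of class $F_\sigma$, contains $V$, and does not contain $b$. The Proposition of 4.b completes the proof. □

**Remark 1.** The descriptive class of $H$ cannot be lowered. A dense $G_\delta$ subspace meets each of its translates, by Baire's theorem, and so equals $E$. By 3.b, the closed sets of which $H$ is the union cannot all be taken weakly closed.

**Remark 2.** The Theorem applies when $V$ is the space of gradient fields mentioned in 3.b. Duality is lost for some pairs on $V$, but it is preserved for all pairs on a suitable enlargement of $V$ which is still incomplete.

## §6. Codimensions One and Two.

### 6. a. Hyperplanes.

If no descriptive condition is imposed, there are simpler examples. We need a lemma whose proof is a classical argument on convex series (cf. Jameson [1]).

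**Lemma.** *Let $C$ be a closed convex subset of a Banach space and let $\lambda$ be a linear form, not necessarily continuous. If $C\cap\ker\lambda$ is not dense in $C$, then $\lambda$ is bounded on every bounded subset of $C$.*

**Proof:** There is a closed ball of positive radius, centered at some $a\in C$, whose intersection $D$ with $C$ misses $\ker\lambda$. By convexity $\lambda$ has a constant sign on $D$, say $\lambda>0$.

Suppose there were $x_n\in D$ with $\lambda(x_n)\ge4^n$, and put $x=\sum_{n\ge1}2^{-n}x_n$. For each $n$ we have $x=2^{-n}x_n+(1-2^{-n})x_n'$ with $x_n'\in D$. Hence $\lambda(x)\ge2^n$ for all $n$, which is absurd. So $\lambda$ is bounded on $D$. Finally, any bounded subset of $C$ is carried into $D$ by a homothety with center $a$. □

**Proposition.** *Every dense hyperplane of a Hilbert space is a space of uniqueness.*

**Proof:** Let $H=\ker\lambda$, with $\lambda$ discontinuous. If $(f,g)$ is not in the case of uniqueness, condition 2.b (v) fails for both $\check f$ and $\check g$. Apply the Lemma to their epigraphs and to the form $(x,t)\mapsto\lambda(x)$. It follows that, for every $r$, the form $\lambda$ is bounded on the two sets

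$$\{x:\|x\|\le r,\ \check f(x)\le r\},\qquad\{y:\|y\|\le r,\ \check g(y)\le r\}.\tag{6.1}$$

Let $z$ range over the unit ball of $E$. By (2.2) for the pair $(\hat f,\check g)$, we have $z=x+y$ with $\hat f(x)+\check g(y)=(x|y)$. The points $x$ and $y$ remain bounded, proximations being non-expanding. Both functions have continuous affine minorants, so $\hat f(x)$ and $\check g(y)$ remain bounded too.

Since $\check f\le\hat f$, the points $x$ and $y$ stay in the sets (6.1) for a fixed $r$. Thus $\lambda$ is bounded on the unit ball, a contradiction. □

### 6. b. A functional example in codimension two.

**Proposition.** *There is a dense subspace $H$ of codimension two in a separable Hilbert space such that every orthogonal pair in $H$ is in the case of uniqueness, although $H$ is not a space of uniqueness.*

**Proof:** Take $E=L^2(\mathbb R)\times\mathbb R$ and $e=(0,1)$. We identify a function $\xi$ with $(\xi,0)$, and write $\|x\|_p$ for the $L^p$ norm of the first component of $x$. Put
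$$Y_1=\{x\in E:\|x\|_{4/3}<\infty\},\qquad Y_2=\{x\in E:\|x\|_4<\infty\}.$$
These are dense proper subspaces, each carrying a finer Banach norm.

Say that a closed subspace $M$ is *almost contained* in $Y_i$ if $M\cap Y_i$ is closed and of finite codimension in $M$. Otherwise $M\cap Y_i$ has codimension at least $\mathfrak c$ in $M$. Indeed, if it is closed, the quotient is an infinite-dimensional Hilbert space. If it is not closed, it is incomplete and carries a finer Banach norm, so 2.c applies in its closure.

**1. Definition of $H$.** We construct linear forms $\lambda_1,\lambda_2$ on $E$, with $\lambda_i=0$ on $Y_i$, such that

(6.2) *if $\alpha_1\lambda_1+\alpha_2\lambda_2$ is continuous on a closed subspace $M$, and $\alpha_i\ne0$, then $M$ is almost contained in $Y_i$.*

There are $\mathfrak c$ triples $(M,\alpha,i)$ with $\alpha_i\ne0$ and $M$ not almost contained in $Y_i$. Index them by the ordinals less than $\mathfrak c$, and proceed by transfinite induction. Each step will enlarge the domains of the two forms by countably many dimensions.

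When the triple $(M,\alpha,i)$ is reached, the domain of $\lambda_i$ exceeds $Y_i$ by fewer than $\mathfrak c$ dimensions. So $M$ contains unit vectors $u_1,u_2,\dots$ which are linearly independent modulo this domain. Extend the other form arbitrarily so that it is defined at the $u_n$. Then extend $\lambda_i$ so that $\alpha_1\lambda_1(u_n)+\alpha_2\lambda_2(u_n)=n$. At the end extend both forms to $E$. This gives (6.2).

Taking $M=E$ in (6.2), we see that no nontrivial combination of $\lambda_1,\lambda_2$ is continuous. Hence
$$H=\{x\in E:\lambda_1(x)=\lambda_2(x)=(x|e)\}$$
has codimension two and is dense.

**2. A pair for which duality is lost.** Define on $H$
$$f(x)=\tfrac34\|x\|_{4/3}^{4/3},\qquad g(y)=\tfrac14\|y\|_4^4 .$$
If $f(x)$ is finite, then $(x|e)=\lambda_1(x)=0$. Likewise $g$ is finite only at points orthogonal to $e$. Moreover $H$ contains all bounded measurable functions with bounded support. For $y=(\zeta,t)\in E$ it follows that
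$$\sup\{(x|y)-f(x):x\in H\}=\tfrac14\|y\|_4^4 .$$
Indeed, Young's inequality bounds the left member by the right one. The converse is obtained by taking $x=\zeta^3\mathbf 1_B$, with $B=[-n,n]\cap\{|\zeta|\le n\}$ and $n\to\infty$.

The same computation holds with $f$ and $g$ exchanged, using cube roots. Thus $f$ and $g$ are mutually polar, and (2.1) gives $\check f(e)=0$. But $\hat f(e)=+\infty$, since $f$ is finite only on $e^\perp$. So $H$ is not a space of uniqueness.

**3. Orthogonal pairs.** Suppose that an orthogonal pair $(F,G)$ in $H$ admits a vector $h\ne0$ of $E$ orthogonal to $F+G$. Put $M=G^\perp$ and $N=F^\perp$. The form $(\cdot|h)$ vanishes on $M\cap H=F$. On $M$ it therefore equals $\sum\alpha_i(\lambda_i-(\cdot|e))$ for some $\alpha\in\mathbb R^2$, and $\alpha\ne0$ because $h\in M$. Thus $\sum\alpha_i\lambda_i$ is continuous on $M$. Similarly some $\sum\beta_i\lambda_i$, with $\beta\ne0$, is continuous on $N$, and hence on $M^\perp=\overline G\subset N$.

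If $\alpha$ and $\beta$ were proportional, $\sum\alpha_i\lambda_i$ would be continuous on $E$. So, exchanging $F$ and $G$ if necessary, we may suppose $\alpha_1\beta_2\ne0$. By (6.2), $E$ is the orthogonal sum of the closed subspaces
$$M_1=M\cap Y_1,\qquad M_2=M^\perp\cap Y_2$$
and of a subspace of finite dimension $d$.

By the closed graph theorem there is $c$ such that $\|x\|_{4/3}\le c\|x\|$ on $M_1$ and $\|x\|_4\le c\|x\|$ on $M_2$. Let $\Pi_1,\Pi_2$ be the projections onto $M_1,M_2$. Hölder's inequality gives, for every step function $u$,

$$\|\Pi_1u\|\le c\|u\|_4,\qquad\|\Pi_2u\|\le c\|u\|_{4/3}.\tag{6.3}$$

Let $n$ be a power of $2$, and divide $[0,n]$ into $n^2$ equal intervals. The corresponding step functions form a space $Z$ of dimension $n^2$, with two orthonormal bases:

- the normalized Walsh functions, for which $\|u\|_4=n^{-1/4}$;
- the normalized characteristic functions of the intervals, for which $\|u\|_{4/3}=n^{-1/4}$.

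For an orthogonal projection $\Pi$, the sum $\sum\|\Pi u\|^2$ is the same over all orthonormal bases of $Z$, and it does not exceed the rank of $\Pi$. Use the first basis for $\Pi_1$ and the second for $\Pi_2$. Then (6.3) yields
$$n^2\le2c^2n^{3/2}+d,$$
which is false for large $n$. Hence $F+G$ is dense. □

By the Lemma of 2.c this space $H$ is barrelled. So barrelledness, which is necessary by 3.b, is not sufficient for a space of uniqueness, even when every orthogonal pair is in the case of uniqueness.

## References.

**I. Amemiya, H. Araki**
[1] A remark on Piron's paper, Publ. Res. Inst. Math. Sci. Ser. A 2 (1966/67), 423–427.

**D. Buhagiar, E. Chetcuti**
[1] Quasi-splitting subspaces in a pre-Hilbert space, Math. Nachr. 280 (2007), 479–484.

**D. Buhagiar, E. Chetcuti, H. Weber**
[1] Pre-Hilbert spaces with anomalous splitting and orthogonally-closed subspace structures, Math. Nachr. 287 (2014), 1624–1631.

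**E. Chetcuti, A. Dvurečenskij**
[1] The existence of finitely additive states on orthogonally closed subspaces of incomplete inner product spaces, Lett. Math. Phys. 67 (2004), 75–80.

**W. T. Gowers, B. Maurey**
[1] The unconditional basic sequence problem, J. Amer. Math. Soc. 6 (1993), 851–874.

**G. J. O. Jameson**
[1] Convex series, Proc. Cambridge Philos. Soc. 72 (1972), 37–47.

**B. Maurey**
[1] A remark about distortion, arXiv:math/9306212.

**B. Maurey, H. P. Rosenthal**
[1] Normalized weakly null sequence with no unconditional subsequence, Studia Math. 61 (1977), 77–98.

**J. J. Moreau**
[1] Weak and strong solutions of dual problems, in: Contributions to Nonlinear Functional Analysis (E. H. Zarantonello, ed.), Academic Press, 1971, 181–214.
[2] Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965), 273–299.

**E. Odell, Th. Schlumprecht**
[1] The distortion problem, Acta Math. 173 (1994), 259–281; arXiv:math/9204213.

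**H. H. Schaefer**
[1] Topological Vector Spaces, Springer, 1971.
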